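# Convergence and Divergence Theorems on the Viscosity Method for Convex Feasibility Problems with Long Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity method with parameters $\alpha_n=n^{-a}$, $0<a\le1$, when each step uses a relaxed projection onto one of $N\ge2$ intersecting closed convex subsets of a Hilbert space. Suppose that every set is used within $O(\alpha_n^{-g})$ steps after step $n$. The method converges strongly if $g<\frac12+\frac1{2N-2}$. In $\ell^2$ it can fail to converge even weakly if $g>\frac12+\frac{A\log N}{N}$, where $A$ is an absolute constant. The main construction shows that $L$ projections onto only $O(\varepsilon^{-1}\log(2/\varepsilon))$ convex sets containing the origin can move a bounded vector a unit distance while reducing its squared norm by $O(L^{-1+\varepsilon})$. Here $L$ can be arbitrarily large and the sets depend on $L$. The number of sets is optimal up to the logarithm.

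2020 Mathematics Subject Classification: 47H09, 47J25, 46C05, 90C25

Key words and phrases: Viscosity method, convex feasibility problem, product of projections, intermittent control, variational inequality.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space and let $C_1,\dots,C_N$ be closed convex subsets of $H$ with metric projections $P_1,\dots,P_N$. We assume that $\mathcal F=\bigcap_iC_i\ne\emptyset$. Let $f:H\to H$ be a $\tau$-contraction, $0\le\tau<1$. The viscosity method of Halpern [5] and Moudafi [11] seeks the unique $\bar x\in\mathcal F$ such that

$$\langle f(\bar x)-\bar x,\,x-\bar x\rangle\le0,\qquad\forall x\in\mathcal F.\tag{1.1}$$

Qin and Kang [14] proved a convergence theorem for variational inequalities and fixed point problems and applied it to convex feasibility. For projections their result reads as follows.

**Theorem 1.1.** [14] *Let $\delta_1,\dots,\delta_N>0$ have sum $1$. Let $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then the sequence*
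$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\sum_i\delta_iP_ix_n$$
*converges strongly to $\bar x$.*

This algorithm uses every constraint at every step. Bauschke [2] treated cyclic use of the constraints for constant $f$. We ask how long a constraint may be neglected. Fix $\omega\in(0,1]$ and numbers $\omega_n\in[\omega,1]$, and consider

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n,\qquad S_n=(1-\omega_n)I+\omega_nP_{i_n}.\tag{1.2}$$

We use the following terms.

(a) The *waiting time* $\Delta_n$ is the least integer such that $i_n,\dots,i_{n+\Delta_n-1}$ include all of $1,\dots,N$.

(b) An *orbit of length $L$* is a sequence $z_0,\dots,z_L$ in which each step applies a mapping $(1-\omega')I+\omega'P_i$ with $\omega'\in[\omega,1]$.

(c) The *loss* of an orbit relative to $p\in\mathcal F$ is $D=\|z_0-p\|^2-\|z_L-p\|^2$.

The Cauchy–Schwarz inequality gives

$$\operatorname{diam}\{z_0,\dots,z_L\}^2\le LD.\tag{1.3}$$

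For decreasing $\alpha_n$, this leads to the sufficient condition $\Delta_n=o(\alpha_n^{-1/2})$. Projections onto $L$ different lines in the plane show that the order $L$ in (1.3) is sharp when the number of sets is unrestricted. For fixed $N$, much more can be true.

**Theorem 1.2.** (Sakai [15]) *For unrelaxed projections onto closed subspaces, used with bounded waiting times, the factor $L$ in* (1.3) *can be replaced by a constant.*

Products in arbitrary order were studied by Amemiya and Ando [1] and by Dye and Reich [4], and estimates of the type (1.3) by Kirchheim, Kopecká and Müller [7]. No constant works in general. This follows from the examples of Hundal [6] for two convex sets, Paszkiewicz [13] for five subspaces, and Kopecká and Müller [8] for three subspaces. Those examples rely on rapidly growing numbers of repetitions, and we know of no earlier lower bound by a positive power of $L$ for a fixed number of sets.

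In this paper we show that the best exponent of $L$ in (1.3), for $N$ convex sets and up to a constant factor, lies between $1-A\log N/N$ and $1-2/(N+1)$. We deduce that, for $\alpha_n=n^{-a}$ with $0<a\le1$, the critical exponent $g$ in the condition $\Delta_n=O(\alpha_n^{-g})$ lies between

$$\frac12+\frac1{2N-2}\qquad\text{and}\qquad\frac12+\frac{A\log N}{N}.$$

We shall need five lemmas. Write $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 1.1.** *Let $C$ be nonempty, closed and convex, and let $z'=z+\omega'(P_Cz-z)$ with $0<\omega'\le1$. Then*
$$\|z'-y\|^2\le\|z-y\|^2-\|z'-z\|^2+2\|z'-z\|\operatorname{dist}(y,C),\qquad\forall y\in H.$$

*Proof.* We have $\|z'-y\|^2-\|z-y\|^2+\|z'-z\|^2=2\langle z'-z,z'-y\rangle$ and $\langle z'-z,z'-P_Cy\rangle\le0$. ∎

**Lemma 1.2.** [16] *Let $E_j\ge0$ and $E_{j+1}\le(1-t_j)E_j+t_j\epsilon_j$, where $t_j\in[0,1]$, $\sum t_j=\infty$ and $\limsup\epsilon_j\le0$. Then $E_j\to0$.*

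**Lemma 1.3.** *On a set with $m\ge2$ elements there are $O(\log m)$ functions with values in $\{0,1\}$ such that, for any disjoint subsets $U,U'$ of size at most two, one of the functions is $0$ on $U$ and $1$ on $U'$.*

*Proof.* There are $O(m^4)$ pairs $(U,U')$, and a random function serves a given pair with probability at least $1/16$. Apply the union bound to independent random functions. ∎

**Lemma 1.4.** *For $n\ge2$ there are points $y_k\in\mathbb R^2$, $k\in\mathbb Z/n$, of norm at most $2$, and a colouring of $\mathbb Z/n$ with three colours, such that*
$$\langle y_{k+1}-y_k,\,y_{l+1}-y_{k+1}\rangle\ge e^{-6}n^{-3}$$
*whenever $k\ne l$ have the same colour.*

*Proof.* Put $u_1=1$ and $h_k=1+u_k^2/(2n)$. For $k<n$, define $u_{k+1}\in(0,u_k)$ by
$$u_k-u_{k+1}=(h_k+h_{k+1})u_{k+1}/n.$$
Then $u_k\ge e^{-3}$ and $u_k-u_{k+1}\ge2e^{-3}/n$. Let $y_k=(u_k,(-1)^kh_k)$ for $1\le k\le n$. Colour $1,\dots,n-1$ by parity and give $n$ the third colour. The inner product in question equals $(h_k+h_{k+1})(u_{l+1}-u_{k+1})^2/(2n)$. ∎

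The next lemma starts from a curve traversed more and more slowly, an idea used in [6].

**Lemma 1.5.** *There exist a separable Hilbert space $H_0$, a unit vector $u\in H_0$, uniformly bounded smooth curves $V_m:\mathbb T\to H_0$ $(m\ge1)$ with finite-dimensional ranges, and covers of $\mathbb T$ by nonempty open sets $O_{m,0},O_{m,1},O_{m,2}$, such that:*

(a) *$V_m=u$ on $[0,\frac12]$, $V_m=0$ on some interval, and $\langle u,V_m\rangle\ge0$ everywhere;*

(b) *$\langle V_m'(s),V_{m'}(t)\rangle\ge0$ whenever $m<m'$, $s\in O_{m,i}$ and $t\in O_{m',i}$.*

*Proof.* Let $\varphi_t\in L^2(\mathbb R)$ be the translates of a wide tent function of norm one. Then $\|\varphi_s-\varphi_t\|\le|s-t|$, and $\langle\varphi_s,\varphi_t\rangle$ is a nonnegative, nonincreasing, compactly supported function of $|s-t|$.

Divide the integers $j\ge0$ into consecutive stages $\sigma=1,2,\dots$ of increasing sizes $n_\sigma$. Put $h_\sigma=1/(\sigma+1)$ and $\delta_\sigma=h_\sigma^2/n_\sigma$, and choose the sizes so that
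$$n_\sigma\ge2^{\sigma+2}\sum_{\sigma'<\sigma}\delta_{\sigma'}^{-1}.$$
Let $t_0=0$, let $t_{j+1}=t_j+h_\sigma/n_\sigma$ for $j$ in stage $\sigma$, and put $v_j=\varphi_{t_j}$. Then $t_j\to\infty$. Since the increments do not increase,
$$\langle v_{j+1},v_{j'+1}\rangle\ge\langle v_j,v_{j'}\rangle\ge0.\tag{1.4}$$

We define vectors $\xi_j,\zeta_j$ orthogonal to the original $L^2(\mathbb R)$. For each ordered pair of stages $\sigma\ne\sigma'$, adjoin a new copy of $L^2(\mathbb R)$ and put $\kappa^2=2^{-\max(\sigma,\sigma')-2}\delta_{\min(\sigma,\sigma')}$. Only the $\zeta_j$ of stage $\sigma$ and the $\xi_{j'}$ of stage $\sigma'$ have components in this copy. These components are, respectively,
$$\kappa v_{j+1}\ \text{ and }\ \frac{v_{j'+1}-v_{j'}}\kappa\quad\text{if }\sigma<\sigma',\qquad\quad\frac{v_j-v_{j+1}}\kappa\ \text{ and }\ \kappa v_{j'}\quad\text{if }\sigma>\sigma'.$$
Adjoin also orthonormal vectors $e_\sigma,e'_\sigma$. For $j$ in stage $\sigma$, add $\frac12\sqrt{\delta_\sigma}\,e_\sigma$ to $\xi_j$ and $\frac12\sqrt{\delta_\sigma}\,e'_\sigma$ to $\zeta_j$. The choice of $n_\sigma$ gives $\|\xi_j\|^2,\|\zeta_j\|^2\le\delta_\sigma$. Put
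$$W_{3j}=v_j,\qquad W_{3j+1}=v_j+\xi_j,\qquad W_{3j+2}=v_{j+1}+\zeta_j.$$

Let $k=3j+i$ and $l=3j'+i$ with $i\in\{0,1,2\}$, and let $l'\in\{l,l+1\}$. If $j,j'$ lie in different stages, then
$$\langle W_{k+1},W_{l'}\rangle\ge\langle W_k,W_{l'}\rangle\ge0.$$
Indeed, for $i=0,2$ the two products are equal. For $i=1$, the products $\langle W_{k+1},W_{l+1}\rangle$ and $\langle W_k,W_l\rangle$ are the two products in (1.4), and each mixed product equals one of them. If $j,j'$ both lie in stage $\sigma$, then
$$\langle W_{k+1}-W_k,W_{l'}\rangle\ge-3\delta_\sigma,\qquad\langle W_{k+1},W_{l'}\rangle\ge\tfrac12,$$
where the first bound uses $v_{j+1}-v_j\perp v_{j+1}+v_j$.

Put $w_k=\rho_kW_k$, where $\rho_0=1$ and $\rho_{k+1}=(1+6\delta_\sigma)\rho_k$ when $\lfloor k/3\rfloor$ is in stage $\sigma$. This sequence is bounded because $\sum h_\sigma^2<\infty$. Give the edge $[w_k,w_{k+1}]$ the colour $k\bmod3$, and let $\mathcal K_i$ be the convex cone generated by the edges of colour $i$. The preceding inequalities show that each edge vector $w_{k+1}-w_k$ of colour $i$ is nonnegative on $\mathcal K_i$. Put $u=w_0$.

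We now close the path. Let $z=w_{3j}$. Let $\Sigma$ be the finite set of stages containing an index $j'$ for which $v_{j'}$ or $v_{j'+1}$ is not orthogonal to $z$. Put $E=Q\sum_{\sigma\in\Sigma}e_\sigma$ and $E'=Q\sum_{\sigma\in\Sigma}e'_\sigma$. For large $Q$, the vectors
$$f_0=-E',\qquad f_1=E+E'-z,\qquad f_2=-E$$
are nonnegative on $\mathcal K_0,\mathcal K_1,\mathcal K_2$, respectively. Their sum is $-z$.

Form a closed polygon as follows. Follow the path from $u$ to $z$. Return to $0$ by repeating $n$ times the edges $f_0/n,f_1/n,f_2/n$, of colours $0,1,2$, where $n\ge\|E\|$. Finally, go from $0$ to $u$ by an edge of colour $0$.

Every edge vector of colour $i$ is nonnegative on $\mathcal K_i$. Every edge of colour $i$ outside the return lies in $\mathcal K_i$. The return lies in $\operatorname{span}\{z,E,E'\}$, and $\min\Sigma\to\infty$ as $j\to\infty$. We may therefore choose $j_1<j_2<\cdots$ so that the return of each polygon is orthogonal to all earlier polygons.

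Let $V_m$ traverse the $m$th polygon smoothly and monotonically, resting at every vertex, and resting at $u$ during $[0,\frac12]$. To each edge associate the open time interval formed by its traversal and the two adjacent rests. Let $O_{m,i}$ be the union of these intervals over the edges of colour $i$. Then (a) and (b) hold. ∎

## 2. Main results

We first improve (1.3). The choice of a part of the orbit with small diameter follows an idea of [15].

**Theorem 2.1.** *Every orbit of length $L$ for $N\ge1$ closed convex sets, with loss $D$ relative to a common point, satisfies*
$$\operatorname{diam}\{z_0,\dots,z_L\}^2\le A(N,\omega)\,L^{1-\frac2{N+1}}D.$$

*Proof.* In this proof, $\lesssim$ allows constants depending on $N$ and $\omega$. If $N=1$, the orbit moves monotonically along $[z_0,P_1z_0]$, and Lemma 1.1 applies to the whole displacement.

Assume the result for $N-1$ sets, with exponent $\theta=1-2/N$. Cut the orbit into consecutive minimal pieces that use all $N$ sets; the last piece may be incomplete. Apart from its last step, each piece uses at most $N-1$ sets. A piece of length $L_j$ and loss $D_j$ therefore has diameter $\lesssim(L_j^\theta D_j)^{1/2}$.

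Let $R=\lceil L^{(1-\theta)/(3-\theta)}\rceil$. By Hölder's inequality, the diameters of the first $R$ pieces have sum $\lesssim Y:=(R^{1-\theta}L^\theta D)^{1/2}$. If there are more than $R$ pieces, one of the first $R$ has diameter $\lesssim Y/R$. Its last point $y$ is within distance $\lesssim Y/R$ of every $C_i$. By Lemma 1.1, every later point satisfies
$$\|z_l-y\|^2\lesssim\frac YR\sum_k\|z_{k+1}-z_k\|\le\frac YR\sqrt{LD}.$$
Both $Y^2$ and the last expression are $\lesssim L^{(1+\theta)/(3-\theta)}D$. Finally, $(1+\theta)/(3-\theta)=1-2/(N+1)$. ∎

**Theorem 2.2.** *Let $N\ge2$ and $\alpha_n\in(0,1]$. Assume that every $\Delta_n$ is finite and that*

(C1) $\sum_n\alpha_n=\infty$;

(C2) $\Delta_n^{1-2/N}\sum_{k=n}^{n+\Delta_n-1}\alpha_k\to0$.

*Then the sequence* (1.2) *converges strongly to the solution $\bar x$ of* (1.1).

*Proof.* Translate so that $\bar x=0$. By induction, $\|x_n\|\le\max\{\|x_1\|,\|f(0)\|/(1-\tau)\}$. Put
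$$n_1=1,\qquad n_{j+1}=n_j+\Delta_{n_j},\qquad\eta_j=\sum_{n_j\le n<n_{j+1}}\alpha_n,\qquad E_j=\|x_{n_j}\|^2.$$
Then $\eta_j\to0$. On $[n_j,n_{j+1}]$, nonexpansiveness shows that $x_n$ stays within $O(\eta_j)$ of the orbit $z_{n+1}=S_nz_n$ started at $x_{n_j}$. In particular, $\|x_n\|^2\le E_j+O(\eta_j)$ there.

We distinguish two cases, as in [10]. Call $j$ *slow* if $E_{j+1}\ge E_j-\eta_j$. For slow $j$, the orbit has loss $O(\eta_j)$, and it uses only $N-1$ sets before its last step. By Theorem 2.1 and (C2), its diameter tends to zero along the slow indices. Hence $\operatorname{dist}(x_{n_j},C_i)\to0$ for every $i$ along those indices. Their weak cluster points lie in $\mathcal F$, so $\limsup\langle f(0),x_{n_j}\rangle\le0$ along them. Summing
$$\|x_{n+1}\|^2\le\|x_n\|^2+2\alpha_n\langle f(x_n)-S_nx_n,x_{n+1}\rangle$$
gives $E_{j+1}\le(1-2(1-\tau)\eta_j)E_j+o(\eta_j)$ for slow $j$.

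For the other indices, $E_{j+1}\le E_j-\eta_j$. Since $\{E_j\}$ is bounded, there is $c>0$ such that $E_{j+1}\le(1-c\eta_j)E_j+o(\eta_j)$ in both cases. Lemma 1.2 completes the proof. ∎

The next theorem is the main construction. It cancels an error by adding fast oscillations and then repeats the procedure on the new error, in the manner of Nash [12]. The number of colours is kept bounded by a variant of the colour reduction of Cole and Vishkin [3] and Linial [9].

**Theorem 2.3.** *For $0<\varepsilon<1$ there is an integer $N(\varepsilon)=O(\varepsilon^{-1}\log(2/\varepsilon))$ with the following property. Let $\Gamma:\mathbb T\to\mathbb R^d$ be smooth and of constant norm. There are arbitrarily large $L$, a colouring of $\mathbb Z/L$ with at most $N(\varepsilon)$ colours, and vectors $o_k$ $(k\in\mathbb Z/L)$ of norm at most $1$ in another Euclidean space, such that $p_k=\Gamma(k/L)\oplus o_k$ and $d_k=p_{k+1}-p_k$ satisfy*
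$$\langle d_k,p_{l+1}-p_{k+1}\rangle\ge0\quad\text{if $k$ and $l$ have the same colour},\tag{2.1}$$
$$|\langle d_k,p_{k+1}\rangle|\le L^{-2+\varepsilon}\quad\text{for all }k.\tag{2.2}$$

*Proof.* Put $T=\lceil300/\varepsilon\rceil$, $\theta=1-1/T$ and $B=68T$. We choose a large integer $M$, depending on $T$ and $\Gamma$, and then an arbitrarily large integer $r$. Put
$$b_i=3TB^i,\qquad X_i=M^{b_i},\qquad\mu=X_r^T.$$
In this proof, $\lesssim$ allows only absolute constants, and $\mathrm e(x)=e^{2\pi\sqrt{-1}\,x}$. There are six steps.

**Step 1: Construct a colouring of $\mathbb T$ with $O(T\log T)$ colours.**

Form a tree whose leaves, of height $0$, are the integers $0\le j<Tb_r$. Its nodes of height $i$, $1\le i\le r$, are the intervals $[kb_i,(k+1)b_i)$ of leaves. The root has the $T$ nodes of height $r$ as children. Every node has at most $b_1$ children. Let $j_v$ be the first leaf under the node $v$.

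Each node $v$ receives a colouring $c_v$ of $\mathbb T$ that is constant on the *cells* $[k/\ell_v,(k+1)/\ell_v)$. For a leaf $j$, put
$$\ell_j=X_0M^j,\qquad c_j(t)=\lfloor\ell_jt\rfloor\bmod X_0.$$

For any other node $v$, a *test* is a pair $\pi=(v',\beta)$, where $v'$ is a child of $v$ and $\beta$ belongs to a family given by Lemma 1.3 for the colours of $v'$. Let $n_v$ be the number of tests. Put
$$\Lambda_v=M^{j_v}X_i^2\quad\text{at height }1\le i\le r,\qquad\Lambda_{\rm root}=\mu X_r^{68},\qquad\ell_v=3n_v\Lambda_v.$$
Divide each interval $[k/\Lambda_v,(k+1)/\Lambda_v)$ into $n_v$ triples of consecutive cells, and assign the triples to the tests in a fixed order. A cell with left endpoint $t$ that is assigned to $\pi=(v',\beta)$ gets the colour $(\pi,\beta(c_{v'}(t)))$.

If $m_i$ is the largest number of available colours at height $i$, then $m_0=X_0$ and $m_{i+1}\lesssim b_1\log m_i$. For large $M$, all $m_i$ are at most $X_0$. For large $r$, we have $m_r\lesssim b_1^2$. Consequently $c:=c_{\rm root}$ has $O(T\log T)$ colours.

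At height $i\le r$, the colouring $c_v$ has period $M^{-j_v}$, and
$$\ell_v\le2X_i^3M^{j_v}.\tag{2.3}$$
The parent of $v$ has $\Lambda\ge X_i^{68}M^{j_v}$. Its cells are therefore more than six times shorter than those of $v$.

**Step 2: Estimate the cost of cancelling an oscillating kernel.**

A *kernel* is a smooth complex function $R(s,t)$ on $\mathbb T^2$. Put $w(x)=\min(x,\mu)^\theta$ and
$$\|R\|=\sum_{p,q}|\hat R(p,q)|\,w(1+|p|+|q|),\qquad|R|_\lambda=\sum_{p,q}|\hat R(p,q)|\Big(1+\frac{|p|+|q|}\lambda\Big)^2.$$
The norms $|\cdot|_\lambda$ are submultiplicative. We use them for functions of one variable as well.

Let $\mathcal G$ be the cone of real symmetric positive semidefinite kernels that are constant on the diagonal. Let $\mathcal N$ be the space of real kernels vanishing wherever $c(s)=c(t)$. Define the seminorm
$$[R]=\sup_{|z|=1}\ \inf_{G\in\mathcal G,\ Y\in\mathcal N}\big\{\|\operatorname{Re}(zR)+\partial_sG-Y\|+G(0,0)\big\}.$$
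Clearly $[R]\le\|R\|$.

Put $W(p)=(1+|p|)w(1+|p|)$. We claim that every kernel $Q$ vanishing on the diagonal satisfies
$$[\partial_sQ]\lesssim\|\partial_tQ\|+\sum_{p,q}|\hat Q(p,q)|\sqrt{W(p)W(q)}.\tag{2.4}$$
It suffices to construct $G$ for real $Q$. For each $(p,q)$, choose $a,b\in\mathbb C$ with
$$a\bar b=-\hat Q(p,q),\qquad|a|^2W(p)=|b|^2W(q).$$
Let $G$ be the sum of the real Gram kernels of the curves $a\,\mathrm e(pt)+b\,\mathrm e(-qt)$ in $\mathbb C=\mathbb R^2$. Then
$$G(s,t)=\sum_{p,q}\big(|a|^2\cos2\pi p(s-t)+|b|^2\cos2\pi q(s-t)\big)-Q(s,t)-Q(t,s).$$
Thus $G\in\mathcal G$, and $\|\partial_sQ+\partial_sG\|+G(0,0)$ is bounded as in (2.4).

Now let $F$ be a kernel vanishing on the diagonal, let $Z$ be smooth on $\mathbb T$, and let $1\le\lambda\le\Lambda$ be integers. Then
$$[F(s,t)Z'(\Lambda s)]\lesssim|F|_\lambda\,|Z|_1\,\lambda^\theta\sqrt\rho,\qquad\rho:=\frac{\lambda^{1-\theta}w(\Lambda)}\Lambda\le1.\tag{2.5}$$
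To see this, put $Q=FZ(\Lambda s)/\Lambda$, so that $FZ'(\Lambda s)=\partial_sQ-(\partial_sF)Z(\Lambda s)/\Lambda$. For frequencies $(p,q)$ of $F$ and $k$ of $Z$, put $y=1+(|p|+|q|)/\lambda$. We have
$$1+|p+k\Lambda|+|q|\le\Lambda y(1+|k|),\qquad1+|q|\le\lambda y.$$
Hence $\sqrt{W(p+k\Lambda)W(q)}/\Lambda\le y^2(1+|k|)\lambda^\theta\sqrt\rho$. The contributions to $\|\partial_tQ\|$ and $\|(\partial_sF)Z(\Lambda s)/\Lambda\|$ have the same bound, up to a constant, with $\rho$ in place of $\sqrt\rho$. Summation and (2.4) give (2.5).

We shall also use a consequence of four integrations by parts. Suppose that $h$ has period $1/b$, that $b,\lambda\le\ell$, and that $\|h\|_{L^1}+\ell^{-4}\|h^{(4)}\|_{L^1}\le A_1$. Then
$$|h|_\lambda\lesssim A_1(\ell/b)(\ell/\lambda)^2.\tag{2.6}$$

**Step 3: Show that a kernel separated at a leaf has small cost.**

Fix a smooth $\phi\ge0$ supported in $[-\frac23,\frac23]$ with $\sum_k\phi(x-k)=1$. For a node $v$, the *label* of the grid point $k/\ell_v$ is the set of colours of its two adjacent cells. Let $\chi_U^v(t)$ be the sum of $\phi(\ell_vt-k)$ over the grid points with label $U$. Call a kernel $K$ *$v$-separated* if
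$$K(s,t)\chi_U^v(s)\chi_{U'}^v(t)=0\qquad\text{whenever }U\cap U'\ne\emptyset.$$
Such a kernel vanishes wherever $c_v(s)=c_v(t)$.

Let $j$ be a leaf and $\lambda=M^j$. We prove that
$$K_0\text{ is $j$-separated and }|K_0|_\lambda\le X_0^5\quad\Longrightarrow\quad[K_0]\lesssim\lambda^\theta/M.\tag{2.7}$$

Suppose that $K_i$ is separated for the ancestor $v$ of $j$ at height $i\le r$, and that $|K_i|_\lambda\le X_i^5$. By (2.3) and (2.6), $|\chi_U^v|_\lambda\lesssim X_i^9$. There are at most $X_i^2$ labels. Thus, for large $M$,
$$K_i=\sum_{U\cap U'=\emptyset}F_{UU'},\qquad F_{UU'}=K_i\chi_U^v(s)\chi_{U'}^v(t),\qquad\sum|F_{UU'}|_\lambda\le X_i^{29}.$$

Let $v^+$ be the parent of $v$ and $\Lambda=\Lambda_{v^+}$. For each $(U,U')$, choose a test $\pi=(v,\beta)$ with $\beta=0$ on $U$ and $\beta=1$ on $U'$. Let $g_\pi$ be a smooth bump on $\mathbb T$ of mean one such that $g_\pi(\Lambda s)$ is supported inside the middle cells of the triples assigned to $\pi$. Let $Z_\pi$ have mean zero and satisfy $Z_\pi'=1-g_\pi$. By (2.6) we may take $|g_\pi|_1,|Z_\pi|_1\le X_i^4$. Define
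$$K_{i+1}=\sum_{U\cap U'=\emptyset}F_{UU'}(s,t)\,g_\pi(\Lambda s).$$

This kernel is $v^+$-separated. Indeed, suppose that one of its terms is nonzero at $(s,t)$. The cells of $v^+$ are more than six times shorter than those of $v$. Hence $c_v$ takes values in $U$ within two such cell lengths of $s$, and in $U'$ within two such cell lengths of $t$. Every $v^+$-label whose bump is nonzero at $s$ therefore equals $\{(\pi,0)\}$. No $v^+$-label whose bump is nonzero at $t$ contains $(\pi,0)$.

If $i<r$, then $X_{i+1}\le\Lambda/\lambda\le X_{i+1}^2$. Therefore
$$|K_{i+1}|_\lambda\le X_i^{33}X_{i+1}^4\le X_{i+1}^5,\qquad\rho\le X_{i+1}^{-1/T}=X_i^{-68}.$$
If $i=r$, then $\rho\le\mu/\Lambda=X_r^{-68}$. In both cases (2.5) gives
$$[K_i-K_{i+1}]\lesssim X_i^{33}\lambda^\theta X_i^{-34}=\lambda^\theta/X_i.$$
The kernel $K_{r+1}$ is separated at the root, so $[K_{r+1}]=0$. Summing over $i$ proves (2.7).

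**Step 4: Estimate the cost of each low frequency.**

Put $\Phi_{pq}=\mathrm e(ps+qt)-\mathrm e((p+q)s)$ and $\nu=1+|p|+|q|$. We show that
$$[\Phi_{pq}]\lesssim M^{-1/2}\nu^\theta\qquad\text{if }\nu\le\mu.\tag{2.8}$$

Let $j=\max\{0,\lfloor\log_M\nu\rfloor-1\}$ and $\lambda=M^j$. Write $q=q_0+\lambda q_1$ with $0\le q_0<\lambda$; then $|q_1|\le M^2$. Let $\psi$ be a smooth cutoff on $\mathbb T$ that equals $1$ within distance $4/X_0$ of $0$, vanishes beyond distance $5/X_0$, and has $k$th derivative $O(X_0^k)$ for $k\le4$. Put
$$h(x)=\psi(x)(\mathrm e(q_1x)-1),\qquad\Theta=\mathrm e\big((p+q)s+q_0(t-s)\big).$$
With $x=\lambda(t-s)$, we have
$$\Phi_{pq}=\Theta h(x)+\Theta(1-\psi(x))(\mathrm e(q_1x)-1)+\mathrm e((p+q)s)\big(\mathrm e(q_0(t-s))-1\big).$$

By (2.6), $|h|_{X_0}\lesssim M^2/X_0$. The first term therefore has norm
$$\lesssim(\lambda X_0)^\theta M^2/X_0=\lambda^\theta/M.$$

The second term is $j$-separated, because two labels of $c_j$ can meet only if $\operatorname{dist}(\lambda(t-s),\mathbb Z)\le7/(3X_0)$. Its $|\cdot|_\lambda$-norm is $\lesssim M^6X_0$, hence at most $X_0^5$. By (2.7), its cost is $\lesssim\lambda^\theta/M$.

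The third term vanishes if $j=0$. Otherwise $\nu\ge M\lambda$, and the term has cost $\lesssim\lambda^\theta\le M^{-1/2}\nu^\theta$. This follows directly from its norm if $|p+q|\le\lambda$, and from (2.5) with $\Lambda=|p+q|$ if $|p+q|>\lambda$. Thus (2.8) holds.

**Step 5: Cancel a kernel on all pairs of equal colour.**

Let $R$ be a real kernel vanishing on the diagonal. Then $R=\sum\hat R(p,q)\Phi_{pq}$. The terms with $\nu>\mu$ sum to a real kernel $R^{\rm high}$ with $|R^{\rm high}|\le2\mu^{-\theta}\|R\|$ pointwise. Applying (2.8) to the remaining terms gives $G_1\in\mathcal G$, $Y_1\in\mathcal N$ and a real kernel $R_1$ with
$$R+\partial_sG_1=Y_1+R^{\rm high}+R_1,\qquad\|R_1\|+G_1(0,0)\lesssim M^{-1/2}\|R\|.$$
Since $G_1$ is symmetric and constant on the diagonal, $\partial_sG_1$ vanishes there. Hence so does $R_1$, and the argument applies again to $R_1$. For large $M$ the norms decrease by at least a factor of two each time. After finitely many repetitions we obtain $G\in\mathcal G$ such that
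$$G(0,0)\lesssim M^{-1/2}\|R\|,\qquad|R+\partial_sG|\le5\mu^{-\theta}\|R\|\quad\text{wherever }c(s)=c(t).\tag{2.9}$$

**Step 6: Construct the points.**

Put $\mu_0=\mu/M$, $\delta=\mu_0^{-\theta}$ and
$$\kappa(x)=1-\frac1{\mu_0}\sum_{p=0}^{\mu_0-1}\cos2\pi px.$$
We have $\kappa\ge0$, $\kappa(0)=0$ and $|\kappa'|\le2\pi\mu_0$. Also $\kappa(j/\mu_0)=1$ when $j\not\equiv0\pmod{\mu_0}$.

Apply Step 5 to
$$R(s,t)=\langle\Gamma'(s),\Gamma(t)\rangle-\delta\kappa(s-t).$$
Its norm is bounded by a constant depending only on $\Gamma$. For large $M$, (2.9) gives $G(0,0)\le\frac12$ and an error at most $\delta/4$.

Put $L=\ell_{\rm root}$ and $n=L/\mu_0$. Choose vectors $o'_k$ with Gram matrix $G(k/L,l/L)$, and put $x_k=\Gamma(k/L)\oplus o'_k$. Give $k$ the colour of the cell $[k/L,(k+1)/L)$. If $k,l$ have the same colour, integration over the $k$th cell gives
$$\Big|\frac L\delta\langle x_{k+1}-x_k,x_{l+1}\rangle-\kappa\Big(\frac{k-l}L\Big)\Big|\le\frac14+\frac{2\pi}n\le\frac12.$$
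Consequently $|\langle x_{k+1}-x_k,x_{k+1}\rangle|\le\delta/L$, and
$$\langle x_{k+1}-x_k,x_{l+1}-x_{k+1}\rangle\ge-\delta/L.$$
The last inner product is nonnegative if, in addition, $k\equiv l\pmod n$.

Take the $n$-periodic sequence $y_k$ of Lemma 1.4, refine the colouring by its three colours, and put
$$p_k=x_k\oplus(e^6n^3\delta/L)^{1/2}y_k.$$
Then (2.1) holds and $|\langle d_k,p_{k+1}\rangle|\lesssim n^3\delta/L$. As $r\to\infty$ with $M,T$ fixed, $L$ has order $\mu^{1+68/T}$ and $n$ has order $\mu^{68/T}$. Hence
$$n^3\delta/L=O(L^{-2}\mu^{273/T})=o(L^{-2+\varepsilon}).$$
This proves (2.2) and the bound $\|o_k\|\le1$ for large $r$. The total number of colours is $O(T\log T)$. ∎

To obtain convex sets from Theorem 2.3, add to every $p_k$ one new unit vector $e$, orthogonal to all the previous vectors. This preserves (2.1) and (2.2). Put
$$\eta=L^{-2+\varepsilon},\qquad\nu_k=d_k-\eta e,\qquad\Pi_k=\{y:\langle\nu_k,y-p_{k+1}\rangle\ge0\}.\tag{2.10}$$
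We have $-2\eta\le\langle\nu_k,p_{k+1}\rangle\le0$, so $0\in\Pi_k$. Let $K_i$ be the intersection of the half-spaces $\Pi_k$ of colour $i$. If $k$ has colour $i$, then (2.1) gives $p_{k+1}\in K_i$, and therefore
$$P_{K_i}(p_k+\eta e)=p_{k+1}.\tag{2.11}$$

**Corollary 2.1.** *Let $0<\varepsilon<1$. For arbitrarily large $L$ there are $N(\varepsilon)$ polyhedra containing $0$ in a Euclidean space, and an orbit of $L$ unrelaxed projections onto them, such that*
$$\|z_0\|\le2,\qquad\operatorname{diam}\{z_0,\dots,z_L\}\ge1,\qquad\|z_0\|^2-\|z_L\|^2\le4L^{-1+\varepsilon}.$$
*If these conclusions hold for arbitrarily large $L$ with a fixed number $N$ of closed convex sets containing $0$, then $N\ge2/\varepsilon-1$.*

*Proof.* Take $\Gamma$ to be the unit circle. Start at $z_0=p_0$ and project onto the $K_i$ in the order given by the colours. By (2.11), $\|z_k-p_k\|\le k\eta$. Since $p_L=p_0$, the first assertion follows. The second follows from Theorem 2.1. ∎

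We now combine infinitely many of these cycles into one feasibility problem.

**Theorem 2.4.** *Let $0<\varepsilon<\frac12$, $N\ge3N(\varepsilon)+1$, $0<a\le1$ and $\alpha_n=n^{-a}$. Let $\{\omega_n\}\subset[\omega,1]$ be given. There are $N$ closed convex subsets of $\ell^2$ containing $0$, a vector $u$, and indices $\{i_n\}$ with*
$$\Delta_n=O(\alpha_n^{-1/2-\varepsilon}),$$
*such that the sequence* (1.2) *with $f\equiv u$ fails to converge weakly for every $x_1$.*

*Proof.* We treat $N=3N(\varepsilon)+1$. Any further sets can be copies of the hyperplane $C_N$ below, used in turn. There are four steps.

**Step 1: Construct the sets.**

Take $u,V_m,O_{m,i}$ from Lemma 1.5. Add one coordinate to each $V_m$ to obtain a smooth curve of constant norm, the constant being independent of $m$. Apply Theorem 2.3 and (2.10) to this curve with a large length $L_m$. Put all its added coordinates in a space $H_m$, with $H_0,H_1,\dots$ mutually orthogonal. This gives uniformly bounded points $p_k^m$, together with $e_m,\eta_m,\nu_k^m$ and $\Pi_k^m$.

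For large $L_m$, every closed cell $[k/L_m,(k+1)/L_m]$ lies in one of the $O_{m,i}$. Assign such an $i$ to each cell, using each value at least $N(\varepsilon)$ times, and refine the colouring by this assignment. By splitting colour classes if necessary, we may assume that all $3N(\varepsilon)$ pairs of colours occur. Number them $1,\dots,N-1$, in the same way for all $m$. Let $K_i^m$ be the intersection of the $\Pi_k^m$ of colour $i$.

Lemma 1.5(b) gives
$$[\,p_k^m+\eta_me_m,\ p_{k+1}^m\,]\subset K_i^{m'}\qquad\text{if $m'<m$ and $k$ has colour $i$}.\tag{2.12}$$
Indeed, both endpoints have nonnegative inner product with each normal $\nu_l^{m'}$ of colour $i$, while $\langle\nu_l^{m'},p_{l+1}^{m'}\rangle\le0$.

In $H=(\bigoplus_{m\ge0}H_m)\oplus\mathbb R$, which is isometric to $\ell^2$, define
$$C_N=\{(y,t):t=0\},\qquad C_i=\{(y,t):t\ge s_m\operatorname{dist}(y,K_i^m)\text{ for all }m\}\quad(i<N).$$
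These sets are closed and convex and contain $0$. We shall choose the slopes $s_m\in(0,1]$ and the lengths in the order $s_1,L_1,s_2,L_2,\dots$.

**Step 2: Reproduce each step of a cycle by relaxed projections.**

Fix a step $k$ of colour $i$ in cycle $m$. Put $\hat\nu=\nu_k^m/\|\nu_k^m\|$ and consider the planar sector
$$\Omega=\{(p_{k+1}^m-x\hat\nu,\ t):0\le t\le s_mx,\ x^2+t^2\le\|\nu_k^m\|^2\}.$$
It contains $(p_k^m+\eta_me_m,0)$, and its apex is $(p_{k+1}^m,0)$. On $\Omega$, the projection $P_N$ is the orthogonal projection onto the lower edge.

The set $C_i$ lies in the half-space $t\ge-s_m\langle\hat\nu,y-p_{k+1}^m\rangle$. On $\Omega$, projection onto this half-space is the orthogonal projection onto the upper edge. That edge satisfies the constraint of index $m$ in the definition of $C_i$. By (2.12), it also satisfies all earlier constraints.

Start at $(p_k^m+\eta_me_m,0)$ and apply relaxed projections onto the upper and lower edges alternately. The points stay in $\Omega$. By compactness and homogeneity, each pair of steps reduces the distance to the apex by a factor less than $1$ that depends only on $s_m$ and $\omega$. Thus $2r_m$ steps bring the point within $\eta_m$ of the apex, where $r_m\le A(s_m,\omega)\log L_m$.

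Each step multiplies the distance to the apex by at least $(1+s_m^2)^{-1/2}$, and initially this distance is at least $\eta_m$. Therefore all the projections onto upper edges used in cycle $m$ have heights bounded below by a positive number. Since $\operatorname{dist}(y,K_i^{m'})\le\|y\|$ and the sectors are uniformly bounded, we can choose every later slope $s_{m'}$ so small that these projections belong to $C_i$. They are then exactly the values of $P_i$.

**Step 3: Choose the indices.**

Put $n_m=\lceil L_m^{(2-2\varepsilon)/a}\rceil$, so that $\eta_m=o(\alpha_{n_m})$. One *period* of cycle $m$ consists of the $2r_m$ projections of Step 2 for each $k=0,\dots,L_m-1$. It uses all $N$ sets. Since $(2-2\varepsilon)(\frac12+\varepsilon)>1$ and $s_m$ is chosen before $L_m$, we can take $L_m$ so large that
$$2r_mL_m\le\alpha_{n_m}^{-1/2-\varepsilon},\qquad n_m\ge3n_{m-1}+N.$$

Starting at $n_m$, run as many complete periods as fit in $[n_m,2n_m)$. Call this interval of steps $J_m$. Between the intervals $J_m$, use the sets cyclically. Then $\Delta_n=O(\alpha_n^{-1/2-\varepsilon})$.

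Define comparison points $y_n$ along $J_m$ as in Step 2, resetting to $(p_{k+1}^m+\eta_me_m,0)$ at the end of the block for $k$. These points are uniformly bounded, agree at the two ends of $J_m$, and satisfy
$$\|S_ny_n-y_{n+1}\|\le2\eta_m.\tag{2.13}$$
By Lemma 1.5(a), $\langle u,y_n\rangle\ge0$ always, and $\langle u,y_n\rangle=1$ for at least a third of the steps. On $J_m$, the parameters $\alpha_n$ vary by at most a factor of two. Hence, for large $m$,
$$\sum_{n\in J_m}\alpha_n\langle u,y_{n+1}\rangle\ge\frac16\sum_{n\in J_m}\alpha_n\ge\frac1{24}.\tag{2.14}$$

**Step 4: Show that $\{x_n\}$ does not converge weakly.**

Every $y\in\mathcal F$ has last coordinate zero and lies in all the half-spaces $\Pi_k^m$. Therefore
$$\langle p_{k+1}^m-p_k^m,y\rangle\ge-\eta_m(2+\|y\|).$$
Sum from $k=0$, where $V_m=u$, to a grid point where $V_m=0$. As $m\to\infty$, the components in $H_m$ tend weakly to zero and $L_m\eta_m\to0$. We obtain $\langle u,y\rangle\le0$.

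Suppose that $x_n\rightharpoonup z$. On the cyclic stretch $J$ between $J_m$ and $J_{m+1}$, Lemma 1.1 gives
$$\sum_{n\in J}\|S_nx_n-x_n\|^2=O\Big(1+\sum_{n\in J}\alpha_n\Big)=o(|J|).$$
Thus $\liminf_n\operatorname{dist}(x_n,C_i)=0$ for every $i$. Hence $z\in\mathcal F$ and $\langle u,z\rangle\le0$. From
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle$$
and Lemma 1.2, it follows that $x_n\to0$ strongly. Now (2.13) gives, uniformly for $n\in J_m$,
$$\begin{aligned}\|x_{n+1}-y_{n+1}\|^2&\le(\|x_n-y_n\|+2\eta_m)^2+2\alpha_n\langle u-S_nx_n,x_{n+1}-y_{n+1}\rangle\\&=\|x_n-y_n\|^2-2\alpha_n\langle u,y_{n+1}\rangle+o(\alpha_n).\end{aligned}$$
Sum over $J_m$. The difference between the squared distances at its two ends tends to zero, because $x_n\to0$ and the comparison points there agree. This contradicts (2.14). ∎

**Corollary 2.2.** *There is an absolute constant $A$ such that the following holds for $N\ge2$, $\alpha_n=n^{-a}$ with $0<a\le1$, and $\{\omega_n\}\subset[\omega,1]$.*

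(1) *If $g<\frac12+\frac1{2N-2}$ and $\Delta_n=O(\alpha_n^{-g})$, then* (1.2) *converges strongly to $\bar x$.*

(2) *If $g>\frac12+\frac{A\log N}N$, there are $N$ intersecting closed convex sets in $\ell^2$, a constant $f$, and indices with $\Delta_n=O(\alpha_n^{-g})$ for which* (1.2) *does not converge weakly.*

*Proof.* In (1), the expression in (C2) is $O(\alpha_n^{1-g(2-2/N)})$, so Theorem 2.2 applies.

For (2), put $\varepsilon=A\log N/N$ with $A$ large. If $\varepsilon<\frac12$, apply Theorem 2.4. Otherwise $g>1$. Take $C_1=\{0\}$, all other sets equal to $H$, and $f\equiv u\ne0$. Use $C_1$ at the times $n_{j+1}=n_j+\lceil N/\alpha_{n_j}\rceil$, and use the other sets cyclically in between. A weak limit would have to equal $0$ because of the steps $n_j$, and $u$ because of the steps between them. ∎

**Remark 2.1.** Corollaries 2.1 and 2.2 leave a factor $\log N$ between the upper and lower bounds. We do not determine the least $N$ for which the exponent in (1.3) must be positive. Step 6 of Theorem 2.3 produces inequalities rather than orthogonality relations, so we make no lower-bound claim for subspaces.

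## 3. Applications

We return to the parallel method of [14] for variational inequalities. A mapping $A:H\to H$ is *$1$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$. The solution set $VI(H,A)$ of its variational inequality on $H$ is $A^{-1}(0)$.

The weights in [14] are constant or have positive limits. The next theorem shows that, for sufficiently many mappings, this cannot be replaced by requiring each weight to be large once in every $O(n^{1/2+\varepsilon})$ steps. This is so even for gradient mappings and strictly positive weights.

**Theorem 3.1.** *Let $0<\varepsilon<\frac12$, $N\ge3N(\varepsilon)+1$, $\alpha_n=1/n$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. There exist $1$-inverse-strongly monotone gradients $A_1,\dots,A_N$ of convex functions on $H=\ell^2$, a vector $u$, and positive weights $\delta_{(i,n)}$ with $\sum_i\delta_{(i,n)}=1$, such that:*

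(a) *$\bigcap_iVI(H,A_i)\ne\emptyset$;*

(b) *for every $i$ and $n$, we have $\delta_{(i,k)}\ge\frac12$ for some $k\in[n,n+O(n^{1/2+\varepsilon})]$;*

(c) *for no starting point does the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{i=1}^N\delta_{(i,n)}(x_n-A_ix_n)$$
*converge weakly.*

*Proof.* Take the sets, $u$ and the indices from Theorem 2.4 with $a=1$ and $\omega_n=\frac12$. Put $A_i=I-P_i$. This is the gradient of $\frac12\operatorname{dist}(\cdot,C_i)^2$, it is $1$-inverse-strongly monotone, and $VI(H,A_i)=C_i$. Define
$$\delta_{(i,n)}=(1-2^{-n})\mathbf 1_{\{i=i_n\}}+2^{-n}/N.$$
Then (a) and (b) hold. Let $\{x'_n\}$ be the sequence (1.2) with $f\equiv u$ and the same starting point. Both sequences are bounded, and
$$\|x_{n+1}-x'_{n+1}\|\le(1-\alpha_n)\|x_n-x'_n\|+O(2^{-n}).$$
By Lemma 1.2, $x_n-x'_n\to0$. Theorem 2.4 now gives (c). ∎

## References

[1] I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, *Acta Sci. Math. (Szeged)* **26** (1965), 239–244.

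[2] H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, *J. Math. Anal. Appl.* **202** (1996), 150–159.

[3] R. Cole and U. Vishkin, Deterministic coin tossing with applications to optimal parallel list ranking, *Inform. and Control* **70** (1986), 32–53.

[4] J. M. Dye and S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, *Nonlinear Anal.* **18** (1992), 199–207.

[5] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[6] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* **57** (2004), 35–61.

[7] B. Kirchheim, E. Kopecká and S. Müller, Do projections stay close together?, *J. Math. Anal. Appl.* **350** (2009), 859–871.

[8] E. Kopecká and V. Müller, A product of three projections, *Studia Math.* **223** (2014), 175–186.

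[9] N. Linial, Locality in distributed graph algorithms, *SIAM J. Comput.* **21** (1992), 193–201.

[10] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* **16** (2008), 899–912.

[11] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241** (2000), 46–55.

[12] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math. (2)* **60** (1954), 383–396.

[13] A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354.

[14] X. Qin and S. M. Kang, Convergence theorems on an iterative method for variational inequality problems and fixed point problems, *Bull. Malays. Math. Sci. Soc. (2)* **33** (2010), no. 1, 155–167.

[15] M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, *Appl. Anal.* **59** (1995), 109–120.

[16] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc. (2)* **66** (2002), no. 1, 240–256.
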